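# The minimal fractal dimension of long-range random models with soft constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nosov and Khaymovich found that a uniform or power-law mean hopping, a "soft constraint", does not change the delocalized phases of the Rosenzweig-Porter and power-law random banded ensembles. We determine the worst case over all deterministic translation-invariant means, with arbitrary size-dependent amplitudes. We consider a ring of $N$ sites with real Gaussian matrix elements, fixed on-site disorder, and hopping fluctuations between $N^{-a}$ and $r^{-a}$ at distance $r$, where $0<a<1$. We prove that the smallest possible fractal dimension of typical eigenstates is exactly $\min(1,2-2a)$. Thus no such mean lowers the dimension of the Rosenzweig-Porter model. The power-law banded model with $1/2<a<1$ behaves differently. A nearest-neighbor mean $N^k$, with $1-a<k<1/2$, confines its typical states to arcs of $N^{2k+o(1)}$ sites.

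## I. INTRODUCTION

Constraints can prevent a quantum system from thermalizing, and one would like to know how much of this effect remains when they are imperfect. Long-range random matrices offer a tractable version of the question. Fully correlated hopping acts as a hard constraint and can localize the bulk of the spectrum even when it decays slowly [1–3]. Hopping with both a mean value and independent fluctuations acts as a soft constraint [4].

Two ensembles with zero mean serve as reference points. In power-law random banded matrices (PLRBM) the hopping fluctuates with amplitude $r^{-a}$, and the accepted fractal dimension for $a<1$ is $D=1$ [5]. For complex entries, delocalization is proved in Ref. [6], with a bandwidth of at least $N^\epsilon$ when $a\ge 1/2$. In the Rosenzweig-Porter (RP) ensemble the amplitude is $N^{-\gamma/2}$ at all distances, and $D=\min(1,2-\gamma)$ for $\gamma<2$ [7–9].

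Nosov and Khaymovich [4] added a uniform mean to RP and a power-law mean to PLRBM. Their numerical and analytical calculations showed that the delocalized phases are governed by the fluctuations alone, and they proposed this robustness as a general feature of soft constraints.

Two later works are close to our subject. Ghosh, Sarkar and Khaymovich [10] studied RP with a size-dependent nearest-neighbor mean, heuristically and numerically. They found that a weak mean can lower $D$ when the on-site disorder is fractal. Cipolloni, Erdős and Henheik [11] proved a local law for a Wigner matrix added to any polynomially bounded $H_0$, and discussed the model of Ref. [10]. Their theorem expresses eigenvector bounds through the resolvent of $H_0$, which must then be estimated for each model.

Here we find exactly how far the robustness extends. We prove a lower bound on $D$ that holds for every translation-invariant mean, and we construct a mean that attains it. For RP the bound equals the unconstrained value, so no mean lowers the dimension. For PLRBM the value $D=1$ survives every mean if and only if $a\le1/2$. The extremal mean has a bandwidth growing with $N$, so it does not conflict with the two examples of Ref. [4]. It does show that their conclusion cannot be extended to general means.

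Section II defines the models, and Sec. III gives an intuitive estimate and the exact statements. Section IV proves the lower bound. Section V treats the extremal model by a block version of the matrix inversion trick of Refs. [3,4]. Three technical proofs are given in the Appendices.

## II. MODELS

On the ring $\mathbb Z_N$, with distance $|x-y|$, consider
$$H=A+Y,\qquad A_{xy}=j^0(|x-y|). \tag{1}$$
The mean hopping $j^0$ is real and deterministic, and may depend on $N$ in any way. The matrix $Y$ is real symmetric, with independent centered Gaussian entries on and above the diagonal. Their standard deviation is a fixed $W>0$ on the diagonal and $\tilde j(|x-y|)$ elsewhere. We write $S=\sum_y\operatorname{Var}Y_{xy}$. Our main family is
$$N^{-a}\le \tilde j(r)\le r^{-a},\qquad 0<a<1. \tag{2}$$
Its upper end is PLRBM, and its lower end is RP with $\gamma=2a$.

The number of sites occupied by a normalized state is measured by
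$$\mathcal N_q(\psi)=\Big(\sum_x|\psi(x)|^{2q}\Big)^{1/(1-q)}=N^{D_q}.$$
It is nonincreasing in $q$, with $\mathcal N_{1/2}=\|\psi\|_1^2$ and $\mathcal N_\infty=\|\psi\|_\infty^{-2}$. A property holds for *typical* eigenstates if the expected fraction of exceptions tends to zero.

We put $L=\ln N$, and $C,c$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. All estimates are for large $N$.

## III. INTUITIVE ESTIMATE AND EXACT RESULTS

A large mean lowers the density of states $\rho$ and so removes resonances. If all hopping fluctuations are at least $j_*$, the golden rule guarantees the mixing of only $(Nj_*\rho)^2$ levels. One might therefore expect a large enough mean to localize the system.

However, the disorder broadens a plane wave only by $S\rho$. A state is then built from a fraction $S\rho^2$ of all momenta, and must occupy at least $1/(S\rho^2)$ sites. The product of the two numbers is $(Nj_*)^2/S$, in which $\rho$ has cancelled. Our first theorem shows that this cancellation needs no regularity of the spectrum of $A$.

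**Theorem 1.** *Suppose that $\tilde j(r)\ge j_*>0$ for all $r$ and that $W^2\ge2j_*^2$. For every $j^0$, w.o.p. all but at most $N/L$ eigenstates of (1) satisfy*
$$\|\psi\|_\infty^2\le C L^{14}\,\frac{S}{(Nj_*)^2}. \tag{3}$$
*The constant and the probability estimate are uniform in $j^0$.*

In PLRBM the stronger fluctuations at short distances usually delocalize the states beyond (3). But the number of long-range resonances [12] is of order $\rho N^{1-a}$. A nearest-neighbor mean $J\gg N^{1-a}$ gives $\rho\sim1/J$ and removes them all. For $a>1/2$, what remains is a weakly disordered chain with localization length $J^2$.

**Theorem 2.** *Let $1/2<a<1$ and $0\le\tilde j(r)\le r^{-a}$. Let $j^0(r)=J\delta_{r,1}$, where $J=N^k$ and $1-a<k<1/2$. For every $\epsilon'>0$, typical eigenstates satisfy*
$$N^{2k-\epsilon'}\le\mathcal N_\infty(\psi)\le \mathcal N_{1/2}(\psi)\le N^{2k+\epsilon'} \tag{4}$$
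*and have weight $1-o(1)$ on one arc of at most $N^{2k+\epsilon'}$ sites.*

Together the two theorems give our main result.

**Corollary.** *Assume (2), and put*
$$D_{\min}=\min(1,\,2-2a). \tag{5}$$
*For every $j^0$, typical eigenstates have $D_q\ge D_{\min}-o(1)$ for all $q\ge1/2$. For some $j^0$, they have $D_q=D_{\min}+o(1)$ for all $q\ge1/2$.*

*Proof.* Apply Theorem 1 with $j_*=N^{-a}$ and $S\le CL\max(1,N^{1-2a})$. For $a\le1/2$ every mean attains the bound, since $\mathcal N_q\le N$. For $a>1/2$, apply Theorem 2 and let $k\downarrow1-a$ and $\epsilon'\downarrow0$ sufficiently slowly with $N$. ∎

For RP with $1<\gamma<2$ and $k<1/2$, Theorem 2 gives $D=2k$ whenever $\gamma>2-2k$. Equation (4) of Ref. [10], argued there to be insensitive to the fractality of the disorder, predicts a larger dimension for $\gamma<2-k$. With Gaussian disorder that prediction therefore fails for $2-2k<\gamma<2-k$. The discrepancy corresponds to the factor $\rho\sim1/J$ in the golden-rule width.

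## IV. LOWER BOUND FOR ARBITRARY MEAN HOPPING

### A. Two resolvent estimates

The first estimate expresses concentration in momentum space. This idea goes back to Schlag, Shubin and Wolff [13]. Matrix concentration was used for the same purpose by Black, Drogin and Hernández; see Ref. [14].

**Lemma 1.** *Let $Y$ be a real symmetric matrix of size at most $N$, with independent centered Gaussian entries and row variance sums at most $S$. For any fixed real symmetric $Q$, w.o.p.*
$$\|QYQ\|^2\le L^2S\,\|Q^2\|\max_x(Q^2)_{xx}. \tag{6}$$
*Let $A$ be real symmetric and $g(z)=\max_x(|A-z|^{-1})_{xx}$. If $\operatorname{Im}z\ge4L^2Sg(z)$, then w.o.p. $|(A+Y-z)^{-1}_{xx}|\le2g(z)$ for all $x$.*

*Proof.* Write $QYQ=\sum_i\xi_iX_i$ with independent standard Gaussians $\xi_i$. Put $\chi_x=Qe_x$ and $g=\max_x\|\chi_x\|^2$. Since
$$(\chi_x\chi_y^T+\chi_y\chi_x^T)^2\le2g(\chi_x\chi_x^T+\chi_y\chi_y^T),$$
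we have $\sum X_i^2\le2gSQ^2$. The matrix Gaussian series inequality [15],
$$\mathbb P\Big(\big\|\sum\xi_iX_i\big\|\ge u\Big)\le2N\exp\Big(-\frac{u^2}{2\|\sum X_i^2\|}\Big),$$
gives (6).

For $Q=|A-z|^{-1/2}$ we get $\|QYQ\|\le1/2$. The second claim follows from $(A+Y-z)^{-1}=Q(U+QYQ)^{-1}Q$, where $U=(A-z)/|A-z|$ is unitary. ∎

To prove Theorem 1, rescale so that $S=1$. We may assume $j_*\ge1/N$, since otherwise (3) is trivial. Then $t=Nj_*^2$ lies in $[1/N,1]$.

Write $H=H_0+\Phi_t$, where $\Phi_t$ is an independent Gaussian orthogonal matrix with variances $t(1+\delta_{xy})/N$. Lemma 1 applies to both $H$ and $H_0$. Denote their resolvents by $G,G^0$ and the normalized traces of these by $m,m_0$.

For $\eta=\operatorname{Im}z>0$, the equation $\zeta=z+t\,m_0(\zeta)$ has a unique solution in the upper half-plane, and $z\mapsto m_0(\zeta)$ is the Stieltjes transform of a probability measure [16]. Put
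$$\rho(z)=\operatorname{Im}m_0(\zeta),\qquad \Gamma=\operatorname{Im}\zeta=\eta+t\rho .$$
Since $\rho\le|m_0(\zeta)|\le1/\Gamma$, we have $\rho\le t^{-1/2}\le N^{1/2}$.

**Lemma 2.** *Fix $H_0$, and fix $z$ with $\eta\ge N^{-2}$ and $N\eta\rho\ge L^4$. Then w.o.p., uniformly in $H_0$ and $z$,*
$$|m(z)-m_0(\zeta)|\le\rho/2,\qquad \operatorname{Im}G_{xx}(z)\le2\operatorname{Im}G^0_{xx}(\zeta)\quad\text{for all }x.$$

This is a Gaussian version of the local law of Ref. [11]. We need it without any bound on $\|H_0\|$, so Appendix A gives a proof by the method of characteristics [8].

### B. Exceptional levels

For a dyadic interval $I$, let $z_I$ be its midpoint plus $i|I|$, and let $n(I)$ count the eigenvalues of $H$ in $I$. W.o.p. $\|Y\|\le L$ and $\|\Phi_t\|\le3$. At most $N^4$ dyadic intervals with $N^{-2}\le|I|\le N$ come within distance $L$ of the spectrum of $A$. We may therefore assume that Lemmas 1 and 2 hold at all these points $z_I$ where their hypotheses are met.

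Put
$$\bar g(z)=N^{-1}\operatorname{Tr}\big(|A-z|^{-1}+|H-z|^{-1}\big).$$
The diagonal of $|A-z|^{-1}$ is constant, so $g\le\bar g$. This is our only use of translation invariance.

Call an interval with $N^{-2}\le|I|\le1$ *sparse* if $0<n(I)<L^{-4}N|I|\bar g(z_I)$. At each scale at most $N$ intervals are occupied. Hence, for every real $\lambda$, the sum of $|I|/|\lambda-z_I|$ over them is at most $CL$. There are $O(L)$ scales, so the sparse intervals contain at most $CN/L^2\le N/L$ eigenvalues.

Let $E$ be any other eigenvalue, with eigenvector $\psi$. For every $I\ni E$ in this range of scales,
$$\bar g(z_I)\le \frac{L^4n(I)}{N|I|}\le\tfrac54L^4\operatorname{Im}m(z_I),\qquad |\psi(x)|^2\le\tfrac54|I|\operatorname{Im}G_{xx}(z_I). \tag{7}$$

### C. Cancellation of the density of states

Suppose first that $N|I|\rho(z_I)\ge L^4$ for one of these intervals. Take the smallest such $I$, and put $z=z_I$, $\eta=|I|$ and $\rho=\rho(z)$. It is not at the lowest scale, because $\rho\le N^{1/2}$. Harnack's inequality, applied to $I$ and its child containing $E$, then gives $N\eta\rho\le CL^4$. Lemma 2 and (7) give
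$$\bar g(z)\le2L^4\rho,\qquad |\zeta-z|\le|m_0(\zeta)|\le3L^4\rho .$$

Let $I'\supset I$ be the smallest dyadic interval of length $\eta'\ge\eta+24L^6\rho$, and let $z'=z_{I'}$. Then $\eta'\le N$, and $|\lambda-z|\le3|\lambda-z'|$ for real $\lambda$. Hence $g(z')\le6L^4\rho\le\eta'/(4L^2)$, and Lemma 1 gives $\operatorname{Im}G^0_{xx}(z')\le12L^4\rho$.

We also have
$$|\zeta-z'|\le3\eta',\qquad \Gamma\le\eta'\le48L^6\,\Gamma/t .$$
Thus $|\lambda-z'|\le4(\eta'/\Gamma)|\lambda-\zeta|$, and the spectral representation yields
$$\operatorname{Im}G^0_{xx}(\zeta)\le16\frac{\eta'}{\Gamma}\operatorname{Im}G^0_{xx}(z')\le CL^{10}\frac{\rho}{t}.$$
By (7) and Lemma 2, $|\psi(x)|^2\le CL^{10}\eta\rho/t\le CL^{14}/(Nt)$, which is (3).

In the remaining case, the unit interval $I\ni E$ has $N\rho(z_I)<L^4$. Here $|\zeta-z_I|\le1$ and $1\le\Gamma\le2$. By Weyl's inequality, $H_0$ has at least $n(I)$ eigenvalues within distance $3$ of $I$, so $n(I)\le CN\rho(z_I)\le CL^4$. Now (7) gives $g(z_I)\le CL^8/N$. Lemma 1 for $H$ then gives $|\psi(x)|^2\le CL^8/N$. This proves Theorem 1. ∎

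## V. MATRIX INVERSION FOR THE EXTREMAL MODEL

In Theorem 2 the mean hopping is much larger than the disorder, so the usual locator expansion diverges. We instead cut the ring into cells somewhat longer than $J^2$ and invert everything except one random energy shift per cell. The inverted matrix couples the cells weakly enough for the fractional moment method [17,18] to apply.

### A. Scales

Fix $\delta>0$. Let $\mathcal I$ consist of the energies $E=2J\cos\theta$ with $\theta\in(0,\pi)$ at distance at least $\delta$ from $0,\pi/2,\pi$. Now $S\le C$, so $\|Y\|\le CL\ll J$ w.o.p., and at most $2\delta N$ eigenvalues lie outside $\mathcal I$. It suffices to treat $\mathcal I$. Constants may depend on $\delta$, but not on $E\in\mathcal I$.

Consider $A$ on the ring, or on an arc, with $n$ sites. It has an eigenbasis with squared amplitudes at most $2/n$. For $u\ge cJ/n$, at most $Cnu/J$ of its eigenvalues lie within $u$ of $E$. Consequently
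$$g(z)\le CL/J\quad\text{if }\operatorname{Re}z=E,\ \operatorname{dist}(z,\operatorname{spec}A)\ge cJ/n. \tag{8}$$
Put $\eta_*=L^4/J$. For $n\ge J^2$ and each $u\ge\eta_*$, Lemma 1 gives w.o.p.
$$\operatorname{Im}G_{xx}(E+iu)\le CL/J. \tag{9}$$
This remains true if a fixed set of entries of $Y$ is deleted. Taking a net of energies, we find that w.o.p. all eigenstates in $\mathcal I$ obey
$$\|\psi\|_\infty^2\le CL^5/J^2. \tag{10}$$
This is the lower bound in (4).

Now fix $E\in\mathcal I$. Let $\epsilon_0=k+a-1>0$, take $0<\epsilon<\min(\epsilon_0/40,\,1/2-k)$, and set
$$\eta=\frac{N^{-\epsilon}}J,\qquad z=E+i\eta,\qquad M=\frac{W^2}{2\eta^2},\qquad K=\lceil L^{13}\rceil,\qquad s=1-\frac\epsilon4 .$$
Of the two integers $\lfloor J^2L^{-10}\rfloor$ and $\lfloor J^2L^{-10}\rfloor+1$, at least one, called $\ell$, satisfies $|\sin(\ell+1)\theta|\ge\frac12\sin\theta$. Note that $J^2\ll K\ell\ll M\ll N$.

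Divide the ring into *segments* of $\ell$ sites, except for one of length in $[\ell,2\ell)$. Group consecutive segments into *cells* of between $M/2$ and $M$ sites. The cells are labelled cyclically by $\mu$ and have projectors $P_\mu$.

Let $B$ contain the entries of $Y$ that join different segments, and let $H^c=H-B$. In $H^c$, neighboring segments are joined only by a bond of strength $J$.

In cell $\mu$ write $Y_{xx}=v_x+\omega_\mu$, with independent centered Gaussians $\omega_\mu$ of variance $\eta^2$. The independent Gaussian vector $v$ has covariance $W^2\delta_{xy}-\eta^2$ within each cell. Then
$$H=H^0+B+\Omega,\qquad \Omega=\sum_\mu\omega_\mu P_\mu,\qquad H^0=H^c-\Omega,$$
and the three summands are independent.

In one cell the covariance of $v$ differs from $W^2$ in a single eigenvalue, which is at least $W^2/2$. Comparing Gaussian densities, an event involving $n$ cells is at most $2^{n/2}$ times more likely for $H^0$ than for $H^c$.

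### B. Effective hopping between cells

Let $R^0=(H^0-z)^{-1}=QUQ$, where $Q=|H^0-z|^{-1/2}$ and $U$ is unitary. Call a bond between two cells *good* if $\|R^0e_x\|^2\le N^{3\epsilon/5}$ at both of its ends $x$.

**Lemma 3.** *For every $p$ there is $n_0$ such that, with probability at least $1-N^{-p}$:*

*(i) $(Q^2)_{xx}\le L^CN^\epsilon/J$ for all $x$;*

*(ii) $|R^0_{xy}|\le e^{-L^2}$ whenever $|x-y|\ge3K\ell$;*

*(iii) among any $n_0$ consecutive bonds between cells, at least one is good.*

The proof is in Appendices B and C. We now restore the long-range part and define
$$R=(H^0+B-z)^{-1},\qquad w_{\mu\nu}=w_{\nu\mu}=\eta\,\|P_\mu RP_\nu\|_{\rm tr}.$$

**Lemma 4.** *Given (i) and (ii), w.o.p. over $B$,*
$$w_{\mu\mu}\le N^{3\epsilon},\qquad w_{\mu,\mu+1}\le5,\qquad \sum_{\nu:\,|\nu-\mu|\ge2}w_{\mu\nu}^s\le N^{-30\epsilon}, \tag{11}$$
*and $w_{\mu,\mu+1}\le N^{-\epsilon/3}$ across every good bond.*

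*Proof.* Consider first the same quantities for $R^0$. By (i),
$$\eta\|P_\mu Q\|_{\rm HS}^2\le L^CN^{2\epsilon}, \tag{12}$$
which bounds the diagonal terms. By (ii), the nonadjacent terms are smaller than any power of $N$.

For adjacent cells,
$$P_\mu R^0P_\nu=R^0[H^0,P_\mu]R^0P_\nu .$$
The commutator has four nonzero entries $\pm J$. This block thus has rank at most $4$ and norm at most $1/\eta$, so its trace norm is at most $4/\eta$. The two entries at the far end of cell $\mu$ contribute negligibly, by (ii). If the common bond is good, the other two contribute at most $2\eta JN^{3\epsilon/5}=2N^{-2\epsilon/5}$ to $w_{\mu\nu}$.

It remains to estimate $R-R^0$. Averaging over $B$,
$$\mathbb E\|QP_\mu BP_\nu Q\|_{\rm HS}^2\le2\max_x(Q^2)_{xx}^2\sum_{x\in\mu,\,y\in\nu}\operatorname{Var}B_{xy}.$$
For $|\mu-\nu|\ge2$, the last sum is at most $CM^{2-2a}|\mu-\nu|^{-2a}$. Since $1/2<a<1$, the total variance leaving one segment is at most $C\ell^{2-2a}$. For $|\mu-\nu|\le1$ the sum is therefore at most $C(M/\ell)\ell^{2-2a}\le L^CN^{2\epsilon}M^{2-2a}$. Gaussian concentration now gives, w.o.p.,
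$$\sum_\nu\|QP_\mu BP_\nu Q\|\le L^CN^{2\epsilon}\frac{N^{1-a}}J=L^CN^{2\epsilon-\epsilon_0}. \tag{13}$$
This is the resonance count of Sec. III.

Insert cell projectors on both sides of each $B$ in $(R^0B)^nR^0$. For fixed $n$, the terms in which some $R^0$ joins cells at distance at least $2$ total at most $N^{Cn}e^{-L^2}$. In the other terms substitute $R^0=QUQ$, and use (12) at the two ends and (13) in between. This gives
$$\eta\sum_\nu\|P_\mu(R^0B)^nR^0P_\nu\|_{\rm tr}\le N^{3\epsilon+(3\epsilon-\epsilon_0)n}.$$
The remainder of the resolvent expansion is $(-R^0B)^nR^0(1-BR)$, and $\|BR\|\le N$. Stopping at a large fixed $n$, we obtain
$$\eta\sum_\nu\|P_\mu(R-R^0)P_\nu\|_{\rm tr}\le N^{7\epsilon-\epsilon_0}\le N^{-33\epsilon}.$$
All the claims follow, the last bound in (11) by $\sum w^s\le N^{1-s}(\sum w)^s$. ∎

### C. Locator expansion for the inverted problem

Fix $H^0$ and $B$ as in Lemmas 3 and 4, and average over $\Omega$ only. With $\Xi=\Omega+i\eta$ we have $H-E=R^{-1}+\Xi$, and so
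$$G(E)=R-RTR,\qquad T=(\Xi^{-1}+R)^{-1}. \tag{14}$$
In this form $\Xi^{-1}$ is the disorder and $R$ is the hopping.

For a set $\mathcal U$ of cells, let $T^{\mathcal U}$ be the inverse of the restriction of $\Xi^{-1}+R$ to $\mathcal U$. On $\mathcal U$, the Woodbury identity gives
$$T^{\mathcal U}=\Xi-\Xi\,\big[H^0+B-E+\Omega P_{\mathcal U}-i\eta(1-P_{\mathcal U})\big]^{-1}\Xi .$$
The bracket and its principal submatrices are almost surely invertible. Indeed, their determinants are polynomials in the $\omega_\mu$ that do not vanish at $\omega_\mu\equiv-i\eta$. Taking a Schur complement, we find
$$T^{\mathcal U}_{\mu\mu}=(\omega_\mu+i\eta)-(\omega_\mu+i\eta)^2(\omega_\mu-\mathcal K)^{-1},$$
where $\mathcal K$ is independent of $\omega_\mu$ and $\operatorname{Im}\mathcal K\ge0$.

Lemma 3.1 of Ref. [18] states that, for any such $\mathcal K$ and any fixed $X,X'$,
$$\operatorname{Leb}\{\omega\in\mathbb R:\|X(\omega-\mathcal K)^{-1}X'\|_{\rm HS}>u\}\le C\|X\|_{\rm HS}\|X'\|_{\rm HS}/u,$$
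with an absolute constant $C$. The law of $\omega_\mu$, weighted by $|\omega_\mu+i\eta|^{2s}$, has mass at most $C\eta^{2s}$ and density at most $C\eta^{2s-1}$. Therefore
$$\mathbb E_{\omega_\mu}\|XT^{\mathcal U}_{\mu\mu}X'\|^s\le C_s\big(\eta\|X\|_{\rm HS}\|X'\|_{\rm HS}\big)^s. \tag{15}$$

For $\mu\ne\nu$ we have
$$T^{\mathcal U}_{\mu\nu}=-\sum_{\lambda\in\mathcal U\setminus\mu}T^{\mathcal U}_{\mu\mu}R_{\mu\lambda}T^{\mathcal U\setminus\mu}_{\lambda\nu}.$$
Iteration expresses $T_{\mu\nu}$ as a sum over self-avoiding paths $\mu=\mu_0,\dots,\mu_n=\nu$. The diagonal factor at $\mu_i$ does not depend on the shifts in the earlier cells of the path.

By the singular value decomposition, each $R_{\mu\lambda}$ is a product of two matrices whose Hilbert-Schmidt norms multiply to $w_{\mu\lambda}/\eta$. Apply (15) to $\omega_{\mu_0},\omega_{\mu_1},\dots$ in this order. For fixed vectors $f,f'$ the result is
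$$\mathbb E_\Omega|f^TT_{\mu\nu}f'|^s\le(\eta\|f\|\|f'\|)^s\,\Sigma_{\mu\nu},\qquad \Sigma_{\mu\nu}=\sum_{\rm paths}C_s^{n+1}\prod_{i=1}^nw^s_{\mu_{i-1}\mu_i}. \tag{16}$$

To keep track of distance, introduce the weight $F_{\mu\nu}=\min(e^{|\mu-\nu|},N^{20\epsilon})$, which obeys $F_{\mu\nu}\le F_{\mu\lambda}F_{\lambda\nu}$. Split each path into runs of nearest-neighbor steps, separated by long steps. A run cannot turn back. By (iii), the weighted sum over runs from a given cell is at most
$$1+2\sum_{n\ge1}(5eC_s)^nN^{-(s\epsilon/3)\lfloor n/n_0\rfloor}\le C.$$
By (11), the weighted sum over long steps is at most $C_sN^{-10\epsilon}$. Summing over the number of long steps gives $\sum_\nu F_{\mu\nu}\Sigma_{\mu\nu}\le C$. From (11) we also have $\sum_\nu F_{\mu\nu}w_{\mu\nu}^s\le2N^{3\epsilon}$.

Hölder's inequality gives $\sum_{x\in\lambda}\|P_\mu Re_x\|^s\le M^{1-s/2}(w_{\lambda\mu}/\eta)^s$, and a similar bound for the entries of $R$. Thus (14) and (16) imply
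$$\sum_{x\in\lambda,\,y\in\lambda'}\mathbb E_\Omega|G_{xy}(E)|^s\le M^{2-s}\eta^{-s}\Big(w^s_{\lambda\lambda'}+\sum_{\mu,\nu}w^s_{\lambda\mu}\Sigma_{\mu\nu}w^s_{\nu\lambda'}\Big).$$

Define $b_{xy}=N^{20\epsilon}$ for $|x-y|\ge LM$, and $b_{xy}=1$ otherwise. This weight is independent of $E$ and is at most $F_{\lambda\lambda'}$. Summing over $\lambda'$ and over the at most $2N/M$ cells $\lambda$, we arrive at
$$\sum_{x,y}b_{xy}\,\mathbb E|G_{xy}(E)|^s\le N^{1+8\epsilon}J. \tag{17}$$

Equation (17) holds for the full average. Indeed, for independent Gaussian diagonal entries of variance $W^2$ and arbitrary hopping, one has the a priori bound [17]
$$\mathbb E|G_{xy}(E)|^{s'}\le C_{s'},\qquad 0<s'<1,\quad E\in\mathbb R. \tag{18}$$
By Hölder's inequality with $s'=(1+s)/2$, the excluded configurations of $H^0$ and $B$ contribute $o(1)$, once $p$ in Lemma 3 is large enough.

### D. Eigenstates

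Fix everything except $\varepsilon=Y_{xx}$, whose density we call $p_W$. Then $G_{xx}(E)=1/(\varepsilon-h(E))$, and both $h$ and $\phi_y=G_{xy}/G_{xx}$ are independent of $\varepsilon$. Almost surely, an eigenstate with $\psi(x)\neq0$ has
$$h(E)=\varepsilon,\qquad |\psi(x)|^2=1/h'(E),\qquad \psi(y)=\phi_y(E)\psi(x).$$
Changing variables from $\varepsilon$ to $E$ gives the standard spectral averaging estimate [19]
$$\mathbb E_\varepsilon\sum_{E_n\in\mathcal I}|\psi_n(x)|^{2-s}|\psi_n(y)|^s=\int_{\mathcal I}p_W(h(E))|\phi_y(E)|^s\,dE\le C\int_{\mathcal I}\mathbb E_\varepsilon|G_{xy}(E)|^s\,dE .$$
Here we used $p_W(h)\le C\,\mathbb E|\varepsilon-h|^{-s}$, uniformly in $h$.

Symmetrize in $x,y$ and apply the inequality of arithmetic and geometric means. With (17) and $|\mathcal I|\le4J$, this gives
$$\frac1N\,\mathbb E\sum_{E_n\in\mathcal I}\sum_{x,y}b_{xy}|\psi_n(x)\psi_n(y)|\le CN^{8\epsilon}J^2 .$$
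By Markov's inequality, the inner sum is at most $N^{9\epsilon}J^2$ for typical states in $\mathcal I$. For these states $\|\psi\|_1^2\le N^{9\epsilon}J^2$, and (10) gives
$$\sum_{|x-y|\ge LM}|\psi(x)|^2|\psi(y)|^2\le CL^5N^{-11\epsilon}.$$
Hence an arc of $2LM+1$ sites carries weight $1-o(1)$. Since $\epsilon$ and $\delta$ are arbitrarily small, Theorem 2 follows. ∎

## VI. CONCLUSION AND DISCUSSION

For the Gaussian family (2), a translation-invariant mean can reduce the typical fractal dimension to $\min(1,2-2a)$, and no further. The worst case depends only on the weakest hopping fluctuations, and it is the same for RP and PLRBM. RP already has this dimension at zero mean, which explains its robustness. For $a<1$, no such mean localizes typical states on $N^{o(1)}$ sites.

Theorem 1 uses only the fact that functions of $A$ have a constant diagonal, so it also holds on tori of any dimension. Some assumption of this kind is necessary. If $A$ consists of disconnected pairs of sites with large and widely separated amplitudes, each eigenstate concentrates on one pair.

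Our statements concern typical states and Gaussian entries. We have not determined $D$ for a nearest-neighbor mean with $0<k\le1-a$. The value $D=1$ for PLRBM at zero mean and $1/2<a<1$ is quoted only for comparison, and is not used in any proof.

## APPENDIX A: PROOF OF LEMMA 2

Realize $\Phi_u$, $0\le u\le t$, as a symmetric matrix Brownian motion. Put
$$z_u=\zeta-u\,m_0(\zeta),\qquad \eta_u=\operatorname{Im}z_u=\eta+(t-u)\rho,\qquad G_u=(H_0+\Phi_u-z_u)^{-1}.$$
Let $\Delta_u=N^{-1}\operatorname{Tr}G_u-m_0(\zeta)$, so that $\Delta_0=0$. Itô's formula reads
$$dG_u=-G_u\,d\Phi_u\,G_u+\Delta_uG_u^2\,du+N^{-1}G_u^3\,du. \tag{A1}$$
We shall use
$$\int_0^t\frac{du}{N\eta_u^2}\le\frac1{N\eta\rho}\le L^{-4},\qquad \frac{\eta_0}{\eta_t}\le N^3. \tag{A2}$$

Stop the process when $|\Delta_u|$ first reaches $L^3/(N\eta_u)$. Until then $N^{-1}\operatorname{Im}\operatorname{Tr}G_u\le2\rho$. Take the normalized trace of (A1) and use $G_uG_u^*=\operatorname{Im}G_u/\eta_u$.

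The last term of (A1) integrates to at most $2/(N\eta_u)$. The martingale has quadratic variation at most
$$\int_0^u\frac{4\rho\,dv}{N^2\eta_v^3}\le\frac2{(N\eta_u)^2}.$$
Apply the exponential martingale inequality on each of the $O(L)$ dyadic ranges of $\eta_u$. W.o.p. the martingale is at most $L/(N\eta_u)$ throughout. Hence
$$|\Delta_u|\le\frac{2L}{N\eta_u}+\int_0^u k_v|\Delta_v|\,dv,\qquad k_v=\frac\rho{\eta_v}+\frac{L^3}{N\eta_v^2}\le\frac{2\rho}{\eta_v}.$$
By (A2), $\exp\int_v^uk\le2\eta_v/\eta_u$. Grönwall's inequality gives $|\Delta_u|\le CL^2/(N\eta_u)$. The process is therefore not stopped, and $|\Delta_t|\le\rho/2$.

Now let $\varrho_u=\operatorname{Im}(G_u)_{xx}$. We have $|(G_u^2)_{xx}|\le\varrho_u/\eta_u$ and $|(G_u^3)_{xx}|\le\varrho_u/\eta_u^2$. The quadratic variation of $\varrho_u$ grows at a rate at most $2\varrho_u^2/(N\eta_u^2)$. By (A1) and (A2), $\ln\varrho_u$ has total drift $O(1/L)$ and quadratic variation at most $2L^{-4}$. Thus $\varrho_t\le2\varrho_0$ w.o.p. ∎

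## APPENDIX B: TRANSMISSION THROUGH THE CHAIN

Let $\Lambda$ consist of $K$ consecutive segments of length $\ell$. Let $\tau_\Lambda(z)$ be $J$ times the end-to-end entry of $(H^c_\Lambda-z)^{-1}$. We prove that
$$\mathbb E|\tau_\Lambda(E+i\eta)|^{1/8}\le e^{-cL^3}. \tag{B1}$$
We first work at a real energy $E'=2J\cos\theta'$ with $|E'-E|\le\eta$. Since $\ell\eta/J\to0$, we still have $|\sin(\ell+1)\theta'|\ge c$. Put $\kappa=\sqrt\ell/J\asymp L^{-5}$.

### 1. One segment

Let $\mathsf g=\begin{pmatrix}\alpha&\tau\\ \tau&\beta\end{pmatrix}$ be $J$ times the resolvent of one segment, restricted to its two ends. Almost surely it exists and $\tau\ne0$.

A solution of the eigenvalue equation obeys $(\phi_1,\phi_\ell)^T=-\mathsf g\,(\phi_0,\phi_{\ell+1})^T$. The transfer matrix from $(\phi_1,\phi_0)$ to $(\phi_{\ell+1},\phi_\ell)$ is therefore
$$\mathcal M(\mathsf g)=\frac1\tau\begin{pmatrix}-1&-\alpha\\ \beta&\alpha\beta-\tau^2\end{pmatrix}. \tag{B2}$$
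This map is a diffeomorphism from $\{\tau\ne0\}$ onto an open subset of $SL_2(\mathbb R)$.

For the clean segment, the vectors $f_i=J(A-E')^{-1}e_i$ are
$$f_1(x)=-\frac{\sin(\ell+1-x)\theta'}{\sin(\ell+1)\theta'},\qquad f_\ell(x)=-\frac{\sin x\theta'}{\sin(\ell+1)\theta'} .$$
In particular, the clean matrix $\mathsf g^0$ stays in a compact subset of $\{\tau\neq0\}$.

The clean spectrum is at distance at least $cJ/\ell$ from $E'$. For $Q=|A-E'|^{-1/2}$, Eqs. (6) and (8) give $\|QYQ\|^2\le CL^3\kappa^2$. Expanding $Q(U+QYQ)^{-1}Q$, we find w.o.p.
$$\mathsf g=\mathsf g^0-\kappa Z+O(L^4\kappa^2),\qquad Z_{ij}=\ell^{-1/2}f_i^TYf_j .$$
The error is $o(\kappa)$.

The matrix $Z$ is a centered Gaussian in a three-dimensional space. Its covariance is bounded above because $S\le C$. For a lower bound it suffices to keep the diagonal of $Y$. The pair $f_1,f_\ell$ is obtained from $\cos x\theta',\sin x\theta'$ by a bounded matrix with bounded inverse. Products of the latter functions span $1,\cos2x\theta',\sin2x\theta'$. These are asymptotically orthogonal, with squared norms of order $\ell$, because $\theta'$ stays away from $0,\pi/2,\pi$. So the covariance of $Z$ is also bounded below.

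For two independent segments it follows that, w.o.p.,
$$\mathcal M^{-1}\mathcal M'=1+\kappa X+o(\kappa), \tag{B3}$$
where $X$ is a centered Gaussian traceless matrix with covariance between $c$ and $C$.

### 2. Many segments

We use a spectral gap argument of the kind introduced for the Anderson chain by Shubin, Vakilian and Wolff [20]. The formula
$$(\pi(h)f)(u)=|h^{-1}u|^{-1}f\big(h^{-1}u/|h^{-1}u|\big)$$
defines a unitary representation of $SL_2(\mathbb R)$ on $L^2$ of the unit circle with normalized measure.

Choose four disjoint sets $V_1^\pm,V_2^\pm$, which are small neighborhoods of the eigendirections of the Pauli matrices $\sigma_z$ and $\sigma_x$. For a large fixed $\lambda$, the matrices $e^{\lambda\sigma_z}$ and $e^{\lambda\sigma_x}$ have neighborhoods $O_1,O_2$ such that every $h\in O_i$ maps the complement of $V_i^-$ into $V_i^+$.

Let $\|f\|=1$. The measure $|\pi(h)f|^2du$ is the image of $|f|^2du$ under $h$, and the two differ on any set by at most $2\|\pi(h)f-f\|$. For $h\in O_i$ we get
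$$\int_{V_i^+\cup V_i^-}|f|^2\,du\ge1-2\|\pi(h)f-f\| .$$
The left side is at most $1/2$ for one of the two values of $i$. For that value, $\|\pi(h)f-f\|\ge1/4$ throughout $O_i$.

By (B3), the matrix $h=(\mathcal M^{-1}\mathcal M')^{\lfloor1/\kappa\rfloor}$ equals $e^X+o(1)$ for bounded $X$. It thus lies in each $O_i$ with probability at least $c$. With $\mathcal P=\mathbb E\,\pi(\mathcal M)$, unitarity and the triangle inequality give
$$c\le\mathbb E\|\pi(h)f-f\|^2\le\kappa^{-2}\,\mathbb E\|\pi(\mathcal M')f-\pi(\mathcal M)f\|^2=2\kappa^{-2}(1-\|\mathcal Pf\|^2).$$
Therefore $\|\mathcal P\|\le e^{-c\kappa^2}$. Since $\langle1,\pi(h)1\rangle\ge\|h\|^{-1}$ for all $h$,
$$\mathbb E\|\mathcal M_K\cdots\mathcal M_1\|^{-1}\le\|\mathcal P\|^K\le e^{-cL^3}.$$

Formula (B2) also holds for the whole of $\Lambda$, so
$$|\tau_\Lambda|\le C(1+\|\mathsf g_\Lambda\|)^2/\|\mathcal M_K\cdots\mathcal M_1\| .$$
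The Cauchy-Schwarz inequality and (18) give $\mathbb E|\tau_\Lambda(E')|^{1/8}\le e^{-cL^3}$ for $|E'-E|\le\eta$. At all other real energies, (18) bounds this moment by $CJ^{1/8}$.

Finally, $\tau_\Lambda$ is a rational function with only real poles. Hence $\ln|\tau_\Lambda(E+i\eta)|$ is at most the Poisson average of its boundary values. The Poisson measure gives mass $1/2$ to $|E'-E|\le\eta$. Jensen's inequality on this set and on its complement yields
$$|\tau_\Lambda(E+i\eta)|^{1/8}\le\big(\langle|\tau_\Lambda|^{1/8}\rangle_{\rm in}\,\langle|\tau_\Lambda|^{1/8}\rangle_{\rm out}\big)^{1/2},$$
where the brackets denote the normalized Poisson averages. Taking the expectation and using Cauchy-Schwarz proves (B1). ∎

## APPENDIX C: PROOF OF LEMMA 3

**(i)** W.o.p. $\|\Omega\|\le L\eta\le\eta_*$. For $u\ge\eta_*$ the resolvent identity gives
$$\|(H^0-E-iu)^{-1}e_x\|\le2\|(H^c-E-iu)^{-1}e_x\| .$$
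By (9), the spectral measure of $H^0$ at $x$ gives mass at most $CLu/J$ to $[E-u,E+u]$, for all $u=2^n\eta_*$. (For $u\ge J$ this is trivial.) Summing over dyadic shells,
$$(Q^2)_{xx}\le\frac{CL\eta_*}{J\eta}+\frac{CL^2}J\le \frac{L^CN^\epsilon}{J} .$$

**(ii)** Each stretch $\Lambda$ of Appendix B meets at most two cells. By (B1), Markov's inequality and the density comparison of Sec. V A, w.o.p. all these stretches have $|\tau_\Lambda(z)|\le e^{-2L^2}$ for $H^0$.

If $|x-y|\ge3K\ell$, each of the two open arcs from $x$ to $y$ contains such a stretch. Eliminate both stretches by a Schur complement. The resulting matrix $\mathcal S$ acts on two arcs, one containing $x$ and the other $y$. It couples them only through the entries $-J\tau_\Lambda(z)$.

The inverse of $\mathcal S$ is a restriction of $R^0$, and so has norm at most $1/\eta$. If $P$ projects on the arc containing $x$, then
$$|R^0_{xy}|\le\|[P,\mathcal S^{-1}]\|\le\eta^{-2}\|[\mathcal S,P]\|\le2J\eta^{-2}e^{-2L^2}\le e^{-L^2}.$$

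**(iii)** Let $x$ be an end of a bond between cells, and let $\Lambda$ consist of the $4K$ segments on each side of that bond. By the resolvent identity and (ii), $R^0e_x$ differs from $(H^0_\Lambda-z)^{-1}e_x$ by $o(1)$ in norm. We estimate the corresponding vector for $H^c_\Lambda$.

Put $d=N^{-\epsilon/4}/J$. If $H^c_\Lambda$ has no eigenvalue within $d$ of $E$, then (9) gives
$$\|(H^c_\Lambda-z)^{-1}e_x\|^2\le\Big(1+\frac{\eta_*^2}{d^2}\Big)\frac{CL}{J\eta_*}\le L^CN^{\epsilon/2}. \tag{C1}$$

Let $\bar\varepsilon$ be the average of the $Y_{yy}$ over $y\in\Lambda$. It is independent of $H^c_\Lambda-\bar\varepsilon$, and its density is at most $C\sqrt{|\Lambda|}\le L^CJ$. W.o.p. $|\bar\varepsilon|\le\eta_*$. By (9), w.o.p. $H^c_\Lambda-\bar\varepsilon$ has at most $C\eta_*|\Lambda|L/J\le L^C$ eigenvalues within $2\eta_*$ of $E$. The shift $\bar\varepsilon$ brings one of them within $d$ of $E$ with probability at most $L^CJd$. Hence (C1) fails with probability at most $L^CN^{-\epsilon/4}$.

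Different bonds have disjoint sets $\Lambda$, so these events are independent for $H^c$. For $H^0$, the bound (C1) therefore fails at $n_0$ given consecutive bonds with probability at most $2^{(n_0+1)/2}(L^CN^{-\epsilon/4})^{n_0}$. A large fixed $n_0$ and a union bound prove (iii). ∎
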